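# How Far Must a Random Linear RNN Move to Learn a Linear Dynamic System?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the recurrent matrix of a Gaussian-initialized linear RNN must move before the network can represent all stable linear systems with memory $H$. For width $m$ and gain $\rho$, once $H$ exceeds the memory available at initialization, the Frobenius distance is $\sqrt H\,(1-\rho+H/m)^{3/2}$ up to logarithmic factors. The lower bound holds for every training algorithm, and a stable network attains it. With the best gain, bounded weight movement requires width $H^{4/3}$, and this width suffices. The neighborhood of initialization used in the learning guarantee of Wang et al. contains no solution below width $H^2$. Both widths are stated up to logarithmic factors.

## I. Introduction

Linear recurrent neural networks (RNNs) are the simplest models in which memory has to be learned. Suppose a stable target system outputs
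$$y_t=\sum_{s\ge0}g_sx_{t-s},\qquad |g_s|\le c\rho_C^s .$$
Its memory is $H=1/(1-\rho_C)$. A student network of width $m$,
$$h_t=Wh_{t-1}+Ax_t,\qquad \hat y_t=Bh_t,$$
is trained to imitate it, starting from a Gaussian matrix $W_0$ of gain $\rho$.

Wang et al. [1] showed that SGD succeeds when the gain is matched to $\rho_C$ and the width is a large enough polynomial in $H$. Their analysis finds a solution in a small ball around $W_0$ and keeps the iterates in that ball. A network built by hand needs only width $\widetilde O(H)$. This leaves two questions:

- *How far can the width and the gain be reduced before the ball contains no solution?*
- *Past that point, how far must a training algorithm move $W$?*

We answer both with a lower bound and a matching construction. The answers depend on the width and the gain only through
$$\gamma=1-\rho+H/m .$$

## II. Problem Formulation

An $n\times n$ *Ginibre matrix* has i.i.d. $N(0,1/n)$ entries. As in the analysis of [1], let $W_0=\rho G$, where $G$ is Ginibre of size $m$ and $0\le\rho\le1$. The initial readout $B_0$ is independent of $G$ and has i.i.d. $N(0,1)$ entries. Inputs and outputs are scalar, and $f_t=BW^tA$ denotes the impulse response.

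**Definition 1.** The network $(W,A,B)$ *recalls lag $H$* if
$$\sum_{t=0}^{2H}(f_t-\mathbf 1_{t=H})^2\le \tfrac12 .$$

For $H\ge2$, the delay $y_t=x_{t-H}$ belongs to the target class of [1], with $\rho_C=1-1/H$ and $c=4$. On random sign sequences of length $T\ge4H$, the mean square loss for this target is $\sum_{t<T}(1-t/T)(f_t-\mathbf 1_{t=H})^2$. Hence every network with excess loss at most $1/4$ recalls lag $H$.

Let $\|\cdot\|_p$ be the Schatten norm, so that $p=2$ gives the Frobenius norm and $p=\infty$ the operator norm. We study
$$d_p=\inf\{\|W-W_0\|_p:\ (W,A,B)\text{ recalls lag }H,\ \|A\|\|B\|\le m^{10}\}.$$
Some bound on $A$ and $B$ is needed. For $\rho>0$, an unrestricted $A$ can interpolate any values $f_0,\dots,f_{m-1}$.

## III. Our Result

**Theorem 1 (Informal).** Suppose that $H\gamma$, $m/H$ and $(1-\rho)\sqrt m$ exceed a fixed power of $\log m$. With high probability, for all $p\in[2,\infty]$,
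$$d_p=\widetilde\Theta\big(H^{1/p}\gamma^{3/2}\big).$$
Moreover, a single stable matrix at this distance serves all targets with memory $H$.

**Remark III.1.** The condition on $H\gamma$ marks the point where movement becomes necessary. If $H\gamma\le\log^{-9}m$, then Lemma 6 below, applied to $G^\top$, shows that the rows $B_0W_0^t$, $t\le2H$, are well conditioned. Thus $d_p=0$.

### A. Comparison with Previous Results

In [1], a solution $(W,A)$ is placed within distance $\widetilde O(H^2/\sqrt m)$ of initialization, provided $\rho\ge\rho_C$ and $m$ is large. No lower bound is given there.

Later work identifies $\sqrt m$ as the time at which infinite-width predictions for an *untrained* Gaussian recurrence fail [10], [11]. Such results cannot exclude a small perturbation, chosen after seeing $W_0$, that creates a much longer memory. Theorem 1 controls all perturbations at once. It shows that Frobenius distance one extends the memory from about $m^{1/2}$ to about $m^{3/4}$, and no further. To our knowledge, neither half of this statement was known.

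### B. Our Techniques

For the lower bound, we write the transfer function as a quotient of perturbation determinants and average their logarithms over a circle of radius $e^\delta$. The term linear in $W-W_0$ averages to zero. The quadratic term is controlled by a Gramian of norm $\widetilde O(\delta^{-2})$. Recall then forces $\delta H\le\widetilde O(\delta^{-2})\|W-W_0\|_F^2$.

We want $\delta\approx\gamma$. When $1-\rho<H/m$, about $m\delta$ poles of the initial network obstruct this choice. We remove all of them with a modification of rank only $\widetilde O(m\delta^2)$.

For the construction, we use transient growth. A Ginibre matrix amplifies about $m/\ell$ directions by $\sqrt\ell$ over $\ell$ steps. We arrange these directions into a ring and close it with weak feedback. Taking $\ell\approx1/\gamma$ lowers the required feedback from $\gamma$ to $\gamma^{3/2}$.

**Notation.** We write $\lambda=\log m$ and assume $m$ is large. The symbol $\lesssim$ hides absolute constants, and tildes hide powers of $\lambda$. The norm $\|\cdot\|$ is the operator norm. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-\Omega(\lambda^2))$. We intersect polynomially many such events without comment.

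## IV. Related Works

**Learning Near Initialization.** Gradient descent for linear systems was analyzed in [2], and wide RNNs were analyzed in [1], [3], [5]. At infinite width, a linear RNN is biased toward short memory [4].

**Size of Weight Changes.** The closest earlier question is that of Schuessler et al. [6]. They observed that a larger gain leads to smaller weight changes. For a static linear task, they explained this by a first-order calculation in which $W_0$ amplifies a correlated update. Weight costs for recalling a single stimulus are studied in [7].

**Memory of Fixed Networks.** The role of non-normal amplification in memory is studied in [8], and ill-conditioned Krylov matrices in [9]. Signal energies for growing powers of Ginibre matrices are studied in [10]–[12].

**Sources of the Methods.** Averaging perturbation determinants is a standard way to count eigenvalues [13]. The link between quotients of bounded analytic functions and degenerate Hankel matrices is classical [14]. Our Gaussian reduction is a block form of the one in [15], and similar conditioning appears in [1], [3]. Updates built from transposed powers of $W_0$ are used in [1]. Pole placement by a Sylvester equation comes from [16].

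## V. Problem Setup and Main Results

**Theorem 2 (Lower bound).** W.o.p., the following holds simultaneously for all $\rho\in[0,1]$ and all integers $H\ge1$ with $H\gamma\ge\lambda^{40}$. Suppose $(W,A,B)$ recalls lag $H$ and $\|A\|\|B\|\le\exp(H\gamma/\lambda^{11})$. Put $\eta=\gamma^{3/2}/\lambda^{21}$. Then the singular values $\sigma_i$ of $W-W_0$ satisfy
$$\sum_{\sigma_i>\eta}\sigma_i^2\ge H\eta^2 .$$
In particular, $\|W-W_0\|_p\ge H^{1/p}\eta$ for all $p\in[2,\infty]$.

Here $W$ need not be stable. The theorem also applies to vector inputs and outputs, by restriction to one pair of channels.

**Theorem 3 (Construction).** Let $0\le\rho\le1-\lambda^8/\sqrt m$, $H\le m/\lambda^3$ and $H\gamma\ge\lambda^{40}$. With probability $1-O(m^{-2})$, there is a real matrix $W$ such that:

1. $\operatorname{rank}(W-W_0)\le2\lambda^2H$ and $\|W-W_0\|\le\lambda^{40}\gamma^{3/2}$.
2. $\|W^t\|\le m^{O(1)}e^{-t/(2H)}$ for all $t\ge0$.
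3. For every target with $|g_t|\le ce^{-t/H}$, some $A$ with $\|A\|\le cm^5$ satisfies
$$\sum_{t\ge0}|B_0W^tA-g_t|\le4cHe^{-\lambda^2}.$$

As in [1], the readout stays at $B_0$ and the error bound is independent of the sequence length. Theorems 2 and 3 give Theorem 1.

**Corollary 4.** With probability $1-O(m^{-2})$:

(a) For a given $H$ with $\lambda^{20}\sqrt m\le H\le m/\lambda^3$,
$$\inf_{\rho\in[0,1]} d_2=\widetilde\Theta(H^2/m^{3/2}),\qquad \inf_{\rho\in[0,1]} d_\infty=\widetilde\Theta\big((H/m)^{3/2}\big).$$

(b) If $d_2\le1-\rho$, then $1-\rho\le\lambda^{42}/H$ and $m\ge H^2/\lambda^{42}$.

*Proof.* For (a), use $\gamma\ge H/m$ in Theorem 2 and $\rho=1-H/m$ in Theorem 3. For (b), if $H\gamma>\lambda^{42}$, then Theorem 2 gives $d_2\ge\gamma\sqrt{H\gamma}/\lambda^{21}>1-\rho$. ∎

**Remark V.1.** The analysis of [1] takes $\rho=\rho_1\rho_0^2$ with $\rho_0,\rho_1<1$. It confines $W$ to a Frobenius ball of radius $\rho(1/\rho_0-1)\le1-\rho$. By (b), any improvement that retains this ball needs a gain of at least $1-\widetilde O(1/H)$ and width $\widetilde\Omega(H^2)$. By (a), enlarging the radius to a constant moves the threshold for existence of a solution to $\widetilde\Theta(H^{4/3})$.

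## VI. Preliminary Properties

The lemmas of this section are proved in the Appendix. For a sequence of matrices $X=(X_s)$, define
$$\operatorname{row}(X)=\Big\|\sum_s X_sX_s^*\Big\|^{1/2},\qquad \operatorname{col}(X)=\Big\|\sum_s X_s^*X_s\Big\|^{1/2},$$
$$\operatorname{fro}(X)=\sup_{\|x\|=1}\Big\|\sum_s x_sX_s\Big\|_F .$$
Thus $\operatorname{row}(X)$ is the norm of the block row $[X_0,X_1,\dots]$.

### A. Properties of Random Matrices

**Lemma 5.** Let $\Xi$ have at most $m$ rows and columns, with independent centered Gaussian entries of variance at most $4/m$. For fixed sequences $X,Y$ of length at most $m$, w.o.p.
$$\Big\|\sum_sX_s\Xi Y_s\Big\|\lesssim\frac{\lambda}{\sqrt m}\big(\operatorname{row}(X)\operatorname{fro}(Y)+\operatorname{fro}(X)\operatorname{col}(Y)\big).$$

In the rest of this subsection, $G$ is Ginibre of size $n\in[m/4,m]$. For a fixed $U\in\mathbb R^{n\times b}$ with orthonormal columns, let $K_T=[U,GU,\dots,G^{T-1}U]$.

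**Lemma 6.** If $b\ge\lambda^2$ and $\theta:=\lambda^3T\sqrt{b/m}\le1/2$, then w.o.p. all singular values of $K_T$ lie in $[1-\theta,1+\theta]$.

**Lemma 7.** Each of the following holds w.o.p.

(a) Let $T\le\sqrt m/\lambda^5$. The sequence $(G^t)_{t<T}$ has $\operatorname{row},\operatorname{col}\le\lambda^4T$ and $\operatorname{fro}\le2\sqrt m$. The matrix $(n^{-1}\langle G^s,G^t\rangle_F)_{s,t<T}$ is within $O(\lambda^4T/\sqrt m)$ of $I$ in operator norm.

(b) Let $\lambda^7/\sqrt m\le\delta\le1$. For every $\Lambda=\alpha G$ with $0\le\alpha\le e^{-\delta}$, the sequence $(\Lambda^t)_{t\ge0}$ has $\operatorname{row},\operatorname{col}\lesssim\lambda^5/\delta$. In particular, $\|G^t\|\le me^{\delta t}$. Also, for $L\le1/\delta$ and unit $x\in\mathbb R^L$,
$$\sum_{t\ge0}\Big\|\sum_{s<L,\ s\le t}x_s\Lambda^{t-s}\Big\|_F^2\lesssim m\lambda/\delta .$$

The next lemma removes the outer eigenvalues.

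**Lemma 8.** Let $n=m$ and $\lambda^7/\sqrt m\le\delta\le\lambda^{-8}$. W.o.p. there is a matrix $G'$ with
$$\operatorname{rank}(G-G')\lesssim\lambda^7m\delta^2,\qquad\|G-G'\|\le2,\qquad \operatorname{row}\big((e^{2\delta}G')^t\big)_{t\ge0}\lesssim\lambda^5/\delta .$$

The next lemma provides the amplified ring. Let $Z$ be the cyclic shift $Ze_j=e_{j+1}$ on $\mathbb R^N$.

**Lemma 9.** Let $n\ge m/2$ and fix a unit vector $u$. Let $\ell\ge1$ and $b\ge\lambda^2$ be integers, and put $N=\ell b$ and $T=\ell\lfloor\lambda^2\rfloor$. Assume $N\ell\le m/\lambda^{22}$. W.o.p. there are $E,F\in\mathbb R^{n\times N}$ with $\|E\|\lesssim\lambda^2/\sqrt\ell$ and $\|F\|\le1$ such that
$$F^\top G^tu=0,\qquad\|F^\top G^tE\|\le2\qquad(0\le t<T),$$
$$\|F^\top G^tE-Z^t\|\lesssim1/\lambda\qquad(2\ell\le t<T).$$

### B. Properties of Linear RNNs

The following bound on memory is deterministic.

**Lemma 10.** Let $0<\delta\le1/2$ and $H\ge20$. Suppose $W=W'+\Delta_1+\Delta_2+\Delta_3$, where
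$$\operatorname{row}\big((e^{2\delta}W')^t\big)_{t\ge0}\le\Gamma,\quad \operatorname{rank}\Delta_1\le q,\quad\|\Delta_1\|\le2,\quad\|\Delta_3\|\le\frac{\sqrt\delta}{4\Gamma}.$$
If $(W,A,B)$ recalls lag $H$, then
$$\delta H\lesssim\Gamma^2\|\Delta_2\|_F^2+(q+1)\log(2\Gamma/\delta)+\log(1+\|A\|\|B\|)+\log H .$$

## VII. Proof of Theorem 2

The Hankel matrix $(f_{i+j})_{0\le i,j\le H}$ has rank at most $m$. By Definition 1, its squared Frobenius distance from a permutation matrix is at most $(H+1)/2$. Hence $H<2m$ and $\gamma\le3$.

Let $\delta$ be the power of two in $(\gamma/(2\lambda^{10}),\gamma/\lambda^{10}]$. Since $m\gamma^2\ge H\gamma\ge\lambda^{40}$, we have $\lambda^7/\sqrt m\le\delta\le\lambda^{-8}$. We work on the event that Lemmas 7(b) and 8 hold for all powers of two in this range. This event does not depend on $\rho$ or $H$.

If $1-\rho\ge H/m$, then $e^{2\delta}\rho\le e^{-\delta}$. Take $W'=W_0$, $\Delta_1=0$ and $q=0$.

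Otherwise $m\delta\le2H/\lambda^{10}$. Take $W'=\rho G'$ and $\Delta_1=\rho(G-G')$, so that
$$q\lesssim\lambda^7m\delta^2\lesssim\delta H/\lambda^3 .$$

In both cases the row bound in Lemma 10 holds with $\Gamma=C\lambda^5/\delta$, for an absolute constant $C$. Therefore $\sqrt\delta/\Gamma\gtrsim\gamma^{3/2}/\lambda^{20}=\lambda\eta$.

Split the singular value decomposition of $W-W_0$ as $\Delta_2+\Delta_3$, where $\Delta_2$ contains the singular values larger than $\eta$. Lemma 10 applies. Since $\delta H\ge\lambda^{30}/2$, each of its last three terms is $o(\delta H)$. It follows that
$$\|\Delta_2\|_F^2\gtrsim\delta H/\Gamma^2\gtrsim\lambda^2H\eta^2,$$
which proves the first claim. The Schatten bounds follow because $\sigma^p\ge\eta^{p-2}\sigma^2$ for $\sigma>\eta$. ∎

## VIII. Proof of Theorem 3

Put $r=e^{-1/H}$. We have $H(1-\rho)\ge4$. For $H\le\sqrt m$ this follows from $H\gamma\ge\lambda^{40}$, and otherwise from the bound on $\rho$. Lemma 7(b) with $\delta=(1-\rho)/4$ gives
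$$r^{-t}\|W_0^t\|\le me^{-(1-\rho)t/2}.\tag{1}$$

We construct a matrix $W$ satisfying items 1 and 2, an integer $N\in[\lambda^2H,2\lambda^2H]$, and $V\in\mathbb R^{m\times N}$ such that
$$WV=rVZ,\qquad 1\le\sigma_{\min}(V)\le\|V\|\le m^2.\tag{2}$$
Step 3 derives item 3 from (2).

First suppose $\gamma>\lambda^{-25}$. Let $V$ consist of the first $N=\lceil\lambda^2H\rceil$ columns of $I$, and set
$$W=W_0(I-VV^\top)+rVZV^\top .$$
The change has rank at most $N$ and norm at most $4$, which gives item 1. The matrix $W$ is block triangular. One diagonal block is $rZ$, and the other satisfies (1) by Lemma 7(b). This gives item 2.

In Steps 1 and 2 we assume $\gamma\le\lambda^{-25}$.

**Step 1: Finding the ring.** Let $k=\lceil\lambda^{24}H\rceil$. Apply Gram–Schmidt to $e_1,Ge_1,\dots,G^{k-1}e_1$, obtaining $q_1,\dots,q_k$. Choose from these an isometry $Q$ onto their orthogonal complement. Only $Gq_1,\dots,Gq_{k-1}$ have been revealed, so
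$$Q^\top W_0=\beta\hat GQ^\top+\rho vq_k^\top,\qquad\beta=\rho\sqrt{1-k/m}.\tag{3}$$
Here $\hat G$ is Ginibre of size $m-k$, the vector $v=Q^\top Gq_k$ is independent of $\hat G$, and $\|v\|\le2$ w.o.p. The gap $\kappa=1-\beta$ satisfies
$$\max\{1-\rho,\ k/(2m)\}\le\kappa\le2\lambda^{24}\gamma\le2/\lambda .$$
As in (1), we have $r^{-t}\beta^t\|\hat G^t\|\le me^{-\kappa t/2}$.

Set $\ell=\lfloor1/(\kappa\sqrt\lambda)\rfloor$ and $b=\lceil\lambda^2H/\ell\rceil$. Then $1\le\ell\le H$, so $b\ge\lambda^2$ and $N=\ell b$ lies in the required range. Also $N\ell\le m/\lambda^{22}$, and $T=\ell\lfloor\lambda^2\rfloor$ satisfies $\kappa T\ge\lambda^{3/2}/4$.

Apply Lemma 9 to $\hat G$ and $u=v/\|v\|$, obtaining $\hat E$ and $\hat F$. Put $E=Q\hat E$, $F=Q\hat F$ and $M_t=F^\top W_0^tE$. Iterating (3) gives
$$M_t=\beta^t\hat F^\top\hat G^t\hat E+\rho\sum_{T\le s<t}\beta^s\hat F^\top\hat G^sv\,q_k^\top W_0^{t-1-s}E,$$
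because the terms with $s<T$ vanish. We claim that
$$\varepsilon:=\kappa\sum_{t\ge0}(1+\kappa t)\,r^{-t}\|M_t-\beta^tZ^t\|=o(1).\tag{4}$$
Indeed, $\beta/r\le e^{-3\kappa/4}$. The terms with $t<2\ell$ contribute $O(\kappa\ell)=O(\lambda^{-1/2})$, and those with $2\ell\le t<T$ contribute $O(1/\lambda)$. By (1) and its analogue for $\hat G$, the remaining terms contribute at most $m^{O(1)}e^{-\kappa T/4}=o(1)$.

**Step 2: Closing the ring.** Define
$$V=\sum_{t\ge0}W_0^tE(rZ)^{-t-1}.$$
Then $rVZ=W_0V+E$, and (1) gives $\|V\|\le m^2$. For $|z|>r$, let $R(z)=(z-W_0)^{-1}$ and
$$D(z)=F^\top V-F^\top R(z)E=\sum_{t\ge0}M_t\big((rZ)^{-t-1}-z^{-t-1}\big).$$
Replacing $M_t$ by $\beta^tZ^t$ gives $D_0(z)=((r-\beta)Z)^{-1}-(z-\beta Z)^{-1}$, whose inverse is
$$D_0(z)^{-1}=(r-\beta)Z\big[I+(r-\beta)Z(z-rZ)^{-1}\big].$$

For scalars with $|y|=r<|z|$,
$$|y^{-t-1}-z^{-t-1}|\le\min\{2r^{-t-1},\ (t+1)r^{-t-2}|z-y|\}.$$
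Since $Z$ is unitary and $0<r-\beta\le\kappa$, this yields
$$\big\|\big((rZ)^{-t-1}-z^{-t-1}\big)D_0(z)^{-1}\big\|\lesssim\kappa(1+\kappa t)r^{-t}.$$
By (4), $\|D(z)D_0(z)^{-1}-I\|\le1/2$ for every $|z|>r$. Letting $z\to\infty$ gives $\|(F^\top V)^{-1}\|\le2\kappa$, and hence $\sigma_{\min}(V)\ge1$.

Now set
$$W=W_0+E(F^\top V)^{-1}F^\top .$$
Then (2) holds. The change has rank at most $N$, and
$$\|W-W_0\|\lesssim\kappa\lambda^2/\sqrt\ell\lesssim\lambda^{9/4}\kappa^{3/2}\lesssim\lambda^{39}\gamma^{3/2}.$$
This proves item 1.

The Woodbury identity gives $(z-W)^{-1}=R+RED^{-1}F^\top R$ throughout $|z|>r$. On the circle $|z|=e^{-1/(2H)}$, every factor has norm $m^{O(1)}$. Cauchy's formula on this circle proves item 2.

**Step 3: Choosing the input weights.** Let $\phi_1,\dots,\phi_N$ be the orthonormal Fourier eigenvectors of $Z$. By (2), the real or the imaginary part of $B_0V\phi_j$ is Gaussian with variance at least $1/2$. With probability $1-O(m^{-2})$, all $|B_0V\phi_j|$ are therefore at least $m^{-3}$.

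The circulant matrix with rows $B_0VZ^t$, $t<N$, has singular values $\sqrt N|B_0V\phi_j|$. Hence there is a real $x$ with $\|x\|\le cm^3$ and $B_0VZ^tx=r^{-t}g_t$ for $t<N$.

Take $A=Vx$. Then $f_t=r^tB_0VZ^tx$ equals $g_t$ for $t<N$, and periodicity gives $|f_t|\le cr^t$ for all $t$. The total error is at most $2cr^N/(1-r)\le4cHe^{-\lambda^2}$. ∎

## IX. Conclusion

Beyond its initial memory, a Gaussian linear RNN acquires memory $H$ at Schatten distance $\widetilde\Theta(H^{1/p}(1-\rho+H/m)^{3/2})$. This limits every learning guarantee that confines the recurrent matrix near initialization.

The construction shows that solutions exist. It does not show that SGD finds them, and it does not keep $A$ near its initial value. For gains within $\lambda^8/\sqrt m$ of one, we have proved only the lower bound. We have not optimized the logarithmic factors.

## Appendix

### Standard Facts

If $M$ is a $d_1\times d_2$ matrix with jointly Gaussian centered entries, then [17]
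$$\mathbb P(\|M\|\ge s\sigma)\le(d_1+d_2)e^{-s^2/2},\qquad\sigma^2=\max\{\|\mathbb EMM^*\|,\|\mathbb EM^*M\|\}.\tag{5}$$
An $n\times b$ standard Gaussian matrix with $n\ge b$ has all singular values within $\sqrt b+s$ of $\sqrt n$, with probability at least $1-2e^{-s^2/2}$ [18].

We also use the following conditioning. Let $K=K_T$ have $k$ columns, and put $\Sigma=K^\top K$ and $K^+=\Sigma^{-1}K^\top$. Choose from $K$ an isometry $Q$ onto the orthogonal complement of its range. Computing $K$ queries $G$ only on vectors in that range. Hence, given $K$, the matrices $G_2=Q^\top GQ$ and $\Xi=\Sigma^{-1/2}K^\top GQ$ are independent and have i.i.d. $N(0,1/n)$ entries. In particular, $G_2$ is $\sqrt{1-k/n}$ times a Ginibre matrix. Iterating $GQ=QG_2+K\Sigma^{-1/2}\Xi$ gives
$$G^tQ=QG_2^t+\sum_{s<t}G^{t-1-s}K\Sigma^{-1/2}\,\Xi\,G_2^s.\tag{6}$$
Below, $\mathbf e_j$ is the inclusion of the $j$th block into $\mathbb R^k$, and $S$ is the nilpotent block shift $S\mathbf e_j=\mathbf e_{j+1}$.

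### Proof of Lemma 5

The coefficient of $\Xi_{ij}$ is $M_{ij}=\sum_sX_se_ie_j^\top Y_s$. For a unit vector $v$,
$$\sum_{i,j}\|M_{ij}v\|^2=\sum_j\Big\|\sum_s(Y_sv)_jX_s\Big\|_F^2\le\operatorname{fro}(X)^2\operatorname{col}(Y)^2 .$$
The adjoint estimate is symmetric. The ranges of the $X_s$, and those of the $Y_s^*$, span spaces of dimension at most $m^2$. Apply (5) on these spaces with $s=\lambda$. ∎

### Proof of Lemma 6

Set $Q_1=U$. At step $j$, reveal $GQ_j$, which is independent of the past, and write
$$GQ_j=\sum_{i\le j}Q_i\Xi_{ij}+Q_{j+1}P_j .$$
The last term is the polar decomposition of the component orthogonal to $Q_1,\dots,Q_j$.

The blocks $\Xi_{ij}$, $i\le j\le T$, have independent $N(0,1/n)$ entries and form a block upper triangular matrix $\Xi$. The eigenvalues of $P_j$ are the singular values of an $(n-jb)\times b$ matrix with such entries. Since $Tb/n\le\sqrt{b/m}$ and $b\ge\lambda^2$, w.o.p. $\|P_j-I\|\lesssim\sqrt{b/m}$.

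Let $\Xi'$ carry the blocks $P_j-I$ on its subdiagonal. Let $\mathsf C$ be the cyclic block shift, and put $M=\mathsf C+\Xi+\Xi'$. The last block column of $M$ does not affect $M^t\mathbf e_1$ for $t<T$, so
$$K_T=[Q_1,\dots,Q_T]\,[M^t\mathbf e_1]_{t<T}.$$

For $|w|=e^{-1/T}$, put $D_w=|I-w\mathsf C|^{-1/2}$. Then $(I-w\mathsf C)^{-1}=D_wO_wD_w$ with $O_w$ unitary. Diagonalize $\mathsf C$ and use $|1-e^{-1/T+i\phi}|\gtrsim1/T+|\phi|$ for $|\phi|\le\pi$. This gives
$$\|D_w\|^2\lesssim T,\qquad\|D_w\mathbf e_1\|^2\lesssim\lambda,\qquad\|D_w\|_F^2\lesssim\lambda Tb,\qquad\|\operatorname{avg}_wD_w^2\|\lesssim\lambda .$$
By Lemma 5 and the bound on $\Xi'$,
$$\|D_w(\Xi+\Xi')D_w\|\lesssim\lambda^{3/2}T\sqrt{b/m}=\theta\lambda^{-3/2}.$$
Since $D_w$ is $m^{O(1)}$-Lipschitz, a net of polynomial size makes this uniform in $w$. A Neumann series now gives
$$(I-wM)^{-1}-(I-w\mathsf C)^{-1}=D_w\mathcal E_wD_w,\qquad\|\mathcal E_w\|\lesssim\theta\lambda^{-3/2}.$$

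The same invertibility holds along the segment from $\mathsf C$ to $M$. No eigenvalue can therefore cross the circle $|z|=e^{1/T}$, and the power series of $(I-wM)^{-1}$ converges. Parseval's identity gives
$$\operatorname{row}\big(e^{-t/T}(M^t-\mathsf C^t)\mathbf e_1\big)_{t\ge0}^2\le\sup_w\|\mathcal E_wD_w\mathbf e_1\|^2\,\|\operatorname{avg}_wD_w^2\|\lesssim\theta^2/\lambda .$$
Since $[\mathsf C^t\mathbf e_1]_{t<T}=I$, the lemma follows. ∎

### Proof of Lemma 7

(a) Take $b=\lfloor m/(\lambda^7T^2)\rfloor\ge\lambda^2$, and cover the coordinate vectors by $O(\lambda^7T^2)$ groups of size $b$. By Lemma 6, the Krylov matrix $K^{(i)}$ of each group has norm at most $2$. Thus
$$\sum_{t<T}G^t(G^t)^\top\preceq\sum_iK^{(i)}(K^{(i)})^\top\preceq\lambda^8T^2I .$$
The column bound follows by considering $G^\top$.

Next use Lemma 6 with $b=\lceil\lambda^2\rceil$. For each $i$, the Gram matrix of $(G^te_i)_{t<T}$ is within $O(\lambda^4T/\sqrt m)$ of $I$. Averaging over $i$ proves the remaining claims.

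(b) Let $T=\lceil10\lambda/\delta\rceil$ and apply (a) with $2T$. Then $\|\Lambda^T\|\le m^{-9}$. Splitting time into blocks of length $T$ gives the row and column bounds.

In the last sum, each matrix with $t<2T$ is a polynomial in $G$ of degree below $2T$ whose coefficient vector has norm at most one. Its Frobenius norm is at most $2\sqrt m$. For $(j+1)T\le t<(j+2)T$, the matrix is $\Lambda^{jT}$ times such a polynomial. The sum is therefore $O(mT)$. ∎

### Proof of Lemma 8

Take $L=\lfloor1/(\lambda^7\delta)\rfloor$ and $b=\lceil6m\delta/L\rceil$. Then $\lambda^2\le b\lesssim\lambda^7m\delta^2$ and $k=Lb\in[6m\delta,7m\delta]$. Lemma 6 applies to $K_{L+1}$ with $\theta\lesssim\lambda^{-1/2}$.

Put $K=K_L$ and
$$G'=G-G^LU\mathbf e_L^\top K^+ .$$
The change has rank at most $b$ and norm at most $2$. Moreover, $G'K=KS$ and $G'Q=GQ$. As in (6),
$$G'^tK=KS^t,\qquad G'^tQ=QG_2^t+K\sum_{s<\min(L,t)}S^s\Sigma^{-1/2}\,\Xi\,G_2^{t-1-s}.$$
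The matrix $[K,Q]$ is well conditioned. It thus suffices to bound the row norms of these three sequences, weighted by $e^{2\delta t}$.

The first has row norm $O(\sqrt L)$. Since $\sqrt{1-k/m}\le e^{-3\delta}$, Lemma 7(b) applies to $\Lambda=e^{2\delta}G_2$. It bounds the second by $O(\lambda^5/\delta)$.

The block row of the third is $K\sum_{s<L}X_s\Xi Y_s$, where
$$X_s=e^{2\delta(s+1)}S^s\Sigma^{-1/2},\qquad Y_s=[\Lambda^{t-1-s}]_{t\ge0},$$
and blocks with negative exponent are zero. The powers of $S$ are orthogonal in the Frobenius inner product. Together with Lemma 7(b), this gives
$$\operatorname{row}(X)\lesssim\sqrt L,\quad\operatorname{fro}(X)\lesssim\sqrt k,\quad\operatorname{col}(Y)\lesssim\sqrt L\,\lambda^5/\delta,\quad\operatorname{fro}(Y)\lesssim\sqrt{m\lambda/\delta}.$$
Condition on $K$ and $G_2$. Since $kL/m\lesssim\lambda^{-7}$, Lemma 5 bounds the third row norm by $O(\lambda^{5/2}/\delta)$. ∎

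### Proof of Lemma 9

Put $\nu=\sqrt{NT/m}\le\lambda^{-10}$. Note that $T\le N$, so $T\le\nu\sqrt m$.

Let $U$ have $b+1$ orthonormal columns, the last being $u$. Put $K=K_T$ and $\hat K=K_{2T}$, so that $k=T(b+1)\le2\lambda^2N$. Let $\iota:\mathbb R^k\to\mathbb R^{2k}$ be the inclusion of the first $T$ blocks, and let $\hat S$ be the block shift on $\mathbb R^{2k}$. Lemma 6 gives
$$\|\Sigma-I\|+\|K^+\hat K-\iota^\top\|\lesssim\lambda^4\nu.\tag{7}$$

**The ring.** Index $\mathbb R^k$ by pairs $(i,a)$, with time $0\le i<T$ and channel $0\le a\le b$. For $a<b$, put $\pi(i,a)=a\ell+i\bmod N$. Define $J,J'\in\mathbb R^{k\times N}$ as follows:

- $J$ has row $e_{\pi(i,a)}^\top$ at $(i,a)$ when $0\le i<\ell$ and $a<b$.
- $J'$ has row $e_{\pi(i,a)}^\top$ at $(i,a)$ when $\ell\le i<2\ell$ and $a<b$.

All other rows are zero, and both matrices are isometries. We have $J'^\top S^jJ=\Pi_jZ^j$, where $\Pi_j$ is diagonal. Its entry at $\pi(i,a)$, for $\ell\le i<2\ell$, is $\mathbf 1\{0\le i-j<\ell\}$. Consequently,
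$$0\preceq\sum_{j<t}\Pi_j\preceq\ell I,\qquad\text{with equality on the right for }t\ge2\ell.\tag{8}$$

Set
$$Y_j=\Sigma^{1/2}JZ^j,\qquad E_0(\Xi)=\sum_{j<T}(G_2^\top)^j\,\Xi^\top Y_j,$$
$$E=\tfrac2\ell\,QE_0(\Xi),\qquad F^\top=\tfrac12ZJ'^\top K^+ .$$
Then $\|F\|\le1$. For $t<T$, the vector $G^tu$ is column $(t,b)$ of $K$, so $F^\top G^tu=0$.

Fix $t<T$ and put $X_s=\hat S^{t-1-s}\iota\,\Sigma^{-1/2}$ for $s<t$. By (6),
$$K^+G^tQE_0(\Xi)=K^+\hat K\,\Phi(\Xi,\Xi),\qquad \Phi(\Xi_1,\Xi_2):=\sum_{s<t}X_s\Xi_1G_2^sE_0(\Xi_2).\tag{9}$$
We estimate $\Phi$ conditionally on a well-conditioned $K$ and on a $G_2$ obeying the bounds of Lemma 7(a). Distinct shifts are orthogonal in the Frobenius inner product, so
$$\operatorname{row}(X),\operatorname{col}(Y)\lesssim\sqrt T,\qquad\operatorname{fro}(X)\lesssim\lambda\sqrt N,\qquad\operatorname{fro}(Y)\lesssim\sqrt N .$$

**The mean.** We have $\mathbb E\Phi(\Xi,\Xi)=\sum_{s,j}\mathcal G_{sj}X_sY_j$, where $\mathcal G_{sj}=n^{-1}\langle G_2^s,G_2^j\rangle_F$. Lemma 7(a) gives
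$$\|\mathcal G-I\|\lesssim\lambda^4T/\sqrt m+Tk/m\lesssim\lambda^4\nu,$$
where $Tk/m$ accounts for the scale of $G_2$. The mean is thus within $\operatorname{row}(X)\|\mathcal G-I\|\operatorname{col}(Y)\lesssim\lambda^4\nu T$ of
$$\bar\Phi=\sum_{s<t}\hat S^{t-1-s}\iota JZ^s .$$

**Bounds on $E_0$.** Lemma 5 gives
$$\|E_0\|\lesssim\frac\lambda{\sqrt m}\big(\lambda^4T\sqrt N+\sqrt{mT}\big)\lesssim\lambda\sqrt T .$$
This proves the bound on $\|E\|$, and it gives $\operatorname{col}(G_2^sE_0)_{s<T}\lesssim\lambda^5T^{3/2}$.

Next, $\operatorname{fro}(G_2^sE_0)_{s<T}$ is the operator norm of the Gaussian linear map $\mathcal Mx=P_xE_0$, where $P_x=\sum_{s<T} x_sG_2^s$. For a unit vector $x$,
$$\mathbb E\|\mathcal Mx\|_F^2\le\frac{\operatorname{fro}(Y)^2}n\sum_j\|P_x(G_2^\top)^j\|_F^2\lesssim\lambda^8NT^2 .$$
For a matrix $M$ with $\|M\|_F=1$, two uses of the row bound give
$$\mathbb E\|\mathcal M^*M\|^2=\frac1n\sum_s\Big\|\sum_jG_2^j(G_2^\top)^sMY_j^\top\Big\|_F^2\lesssim\frac{\lambda^{16}T^5}m\le\lambda^8NT^2 .$$
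By (5), w.o.p. $\operatorname{fro}(G_2^sE_0)_{s<T}\lesssim\lambda^5T\sqrt N$.

**The fluctuation.** For independent copies $\Xi_1,\Xi_2$ of $\Xi$, these bounds and Lemma 5 give, w.o.p.,
$$\|\Phi(\Xi_1,\Xi_2)\|\lesssim\lambda^7\nu T .$$
Let $\Xi'$ be an independent copy of $\Xi$, and put $\Xi_\pm=(\Xi\pm\Xi')/\sqrt2$. These are again independent copies, and
$$\Phi(\Xi,\Xi)-\Phi(\Xi',\Xi')=\Phi(\Xi_+,\Xi_-)+\Phi(\Xi_-,\Xi_+).$$
The right side has norm $O(\lambda^7\nu T)$ w.o.p. and second moment $m^{O(1)}$. Average over $\Xi'$. By the Cauchy–Schwarz and Markov inequalities, the exceptional event contributes at most $1/m$, w.o.p. in $\Xi$. Hence
$$\|\Phi(\Xi,\Xi)-\bar\Phi\|\lesssim\lambda^7\nu T .$$

Combining this with (7), (9) and $\|\bar\Phi\|\le T$, we obtain
$$\Big\|F^\top G^tE-\frac1\ell Z\Big(\sum_{j<t}\Pi_j\Big)Z^{t-1}\Big\|\lesssim\frac{\lambda^7\nu T}\ell\le\frac1\lambda .$$
Equation (8) completes the proof. ∎

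### Proof of Lemma 10

**A quotient of bounded functions.** For $|w|\le e^\delta$, the series $R'(w)=\sum_t w^tW'^t$ has norm at most $\Gamma/\sqrt\delta$. Hence $\|w\Delta_3R'\|\le1/2$. It follows that
$$R(w):=\big(I-w(W'+\Delta_3)\big)^{-1}=R'(I-w\Delta_3R')^{-1}$$
is analytic on this disk, with $\|R\|\le2\Gamma/\sqrt\delta$. Put $X(w)=-w\Delta_2R(w)$. Parseval's identity gives
$$\operatorname{avg}_{|w|=e^\delta}\|X\|_F^2\le16\sum_te^{2\delta t}\|\Delta_2W'^t\|_F^2\le16\Gamma^2\|\Delta_2\|_F^2 .$$

Define
$$\varphi(w)=\det(I+X-w\Delta_1R),\qquad\chi(w)=\det(I+X-w\Delta_1R+ABR)-\varphi(w).$$
Then $\varphi(0)=1$. The matrix determinant lemma gives $\chi(w)=\varphi(w)\sum_tf_tw^t$ near zero.

For fixed $w$, choose an orthonormal basis $(v_i)$ with $BRv_i=0$ for $i>1$ and $\Delta_1Rv_i=0$ for $i>q+1$. For a unit vector $v$ and any vector $y$,
$$\|v+Xv\|\le e^{\operatorname{Re}v^*Xv+\|Xv\|^2},$$
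$$\|v+Xv+y\|\le(1+\|y\|)e^{\|Xv\|}\le e(1+\|y\|)\,e^{\operatorname{Re}v^*Xv+\|Xv\|^2}.$$
Apply Hadamard's inequality, using the second bound for the first $q+1$ columns. Both $\log|\varphi|$ and $\log|\chi|$ are then at most
$$\psi=\operatorname{Re}\operatorname{tr}X+\|X\|_F^2+C(q+1)\log(2\Gamma/\delta)+\log(1+\|A\|\|B\|),$$
where $C$ is an absolute constant.

The function $\operatorname{tr}X$ is analytic and vanishes at zero. The mean $\tau$ of $\psi$ on $|w|=e^\delta$ therefore satisfies
$$0<\tau\le16\Gamma^2\|\Delta_2\|_F^2+C(q+1)\log(2\Gamma/\delta)+\log(1+\|A\|\|B\|).\tag{10}$$
Let $h$ be analytic in the disk with $\operatorname{Re}h=\psi$ on its boundary, and multiply $\varphi$ and $\chi$ by $e^{-h}$. Their quotient is unchanged, and both are now bounded by one. Their Taylor coefficients satisfy
$$|\varphi_0|=e^{-\tau},\qquad|\varphi_j|,|\chi_j|\le e^{-\delta j}.$$

**The Hankel matrix.** Put $n=H+1$ and $\mathcal H=(f_{i+j})_{0\le i,j<n}$. Let $\mathcal T$ be the $n\times n$ lower triangular Toeplitz matrix with entries $\varphi_{i-j}$. Then $\|\mathcal T\|\le1$ and $|\det\mathcal T|=e^{-n\tau}$. Thus at most $n/10$ singular values of $\mathcal T$ are below $e^{-10\tau}$.

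Recall of lag $H$ gives $|f_t|\le2$ for $t\le2H$. Therefore
$$|(\mathcal T\mathcal H)_{ij}|=\Big|\chi_{i+j}-\sum_{s=i+1}^{i+j}\varphi_sf_{i+j-s}\Big|\le2ne^{-\delta i}.$$

Consider the vectors $x$ that satisfy two conditions:

- The first $\lceil n/10\rceil$ coordinates of $\mathcal T\mathcal Hx$ vanish.
- $\mathcal Hx$ is orthogonal to the right singular vectors of $\mathcal T$ with singular value below $e^{-10\tau}$.

They form a subspace of dimension at least $3n/4$, on which
$$\|\mathcal Hx\|\le e^{10\tau}\|\mathcal T\mathcal Hx\|\le2n^2e^{10\tau-\delta n/10}\|x\| .$$

Let $\mathcal J$ be the antidiagonal permutation matrix. If the factor on the right were at most $1/10$, we would have
$$\|\mathcal H-\mathcal J\|_F^2\ge\tfrac34n\,(0.9)^2>n/2 .$$
Definition 1 gives $\|\mathcal H-\mathcal J\|_F^2\le n/2$, a contradiction. Hence $\delta n\le100\tau+10\log(20n^2)$, and (10) completes the proof. ∎
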